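# Improving the Leading Constants of the Brady–Yong Fast Hough Transform for Square Images of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Brady–Yong algorithm and its generalization FHT2DT compute the Hough transform of an $n\times n$ image with $(1+o(1))\,n^2\log_2 n$ summations. Their patterns deviate from straight lines by up to $(\frac16+o(1))\log_2 n$ pixels. This paper improves both leading constants for arbitrary $n$, using summations only. One algorithm keeps the asymptotic cost and the connectedness of the patterns, and has error below $\frac18\log_2 n+\frac23$. A second algorithm, whose patterns need not be connected, has error $(\frac1{8\sqrt{2c}}+o(1))\log_2 n$ with $c\,n^2\log_2 n$ summations, for any fixed $c>0$ and large $n$. In particular, it reaches the Brady–Yong accuracy with $\frac9{32}+o(1)$ of the summations. We prove that this trade-off is optimal within a template that contains the Brady–Yong algorithm, for bounded row step. We also show that bounded error is attainable with $O(n^2\log n)$ operations if exact complex arithmetic is allowed. The savings in operations are asymptotic.

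## 1. Introduction

The Hough transform (HT) [1], or discrete Radon transform, assigns to each straight line the sum of the image values along a discrete pattern that approximates the line. It is a basic step in line detection, document analysis and tomographic reconstruction. An HT algorithm is judged by the number of operations it performs and by the largest vertical distance between a pattern and its line, called the maximal orthotropic error.

The standard fast method is due to M. Brady and W. Yong [2] and applies when $n$ is a power of two. D. Kazimirov, D. Nikolaev, E. Rybakova and A. Terekhin [3] extended it to all $n$. Their algorithm FHT2DT performs $(1+o(1))\,n^2\log_2 n$ summations, and they bounded its error by
$$\frac{\lfloor\log_2 n\rfloor}{6}+1-2^{-\lfloor\log_2 n\rfloor}.$$
Thus it has the same leading constants, $1$ and $\frac16$, as the original algorithm.

We show that both constants can be lowered at once, for instance to $\frac12$ and $\frac18$, if the patterns are not required to be connected. With connected patterns we obtain $1$ and $\frac18$. Two ideas are used. First, a slope is moved to a finer vertical grid as soon as its accumulated error threatens to exceed a budget, and this affects a vanishing share of the work. Second, shifting each column by half the number of ones in its binary index halves the number of partial sums needed.

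Section 2 reviews earlier work, and Section 3 describes the algorithms. Section 4 proves the complexity and accuracy bounds, and a matching lower bound within our template. It also treats a bounded-error algorithm that uses multiplications. Section 5 compares the results with known ones.

## 2. Related works

For $n=2^q$, the Brady–Yong algorithm sums the image along dyadic patterns. S. Karpenko and E. Ershov [7] expressed these patterns through binary digits and determined their error, which is $q/6$ for even $q$. We use the same kind of digit representation. In 2018, T. Khanipov [8] proved that summing along dyadic patterns requires at least $(\log_9 8)\,n^2q>0.946\,n^2q$ summations. A substantial saving in summations is therefore possible only with different patterns. In 2023, G. Smirnov and S. Karpenko [9] studied the deviation of dyadic patterns as a random variable and showed that the worst case is atypical. Our refinement rule exploits a phenomenon of this kind.

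In 2025, the error bound for FHT2DT was sharpened to $\frac16\log_2 n+\frac7{12}$ [4]. Higher accuracy can be obtained by replacing every pixel with a superpixel, an idea of M. Brady [6]. D. Kazimirov and D. Nikolaev [5] developed it into the algorithm FHT2SP, which has error below $\frac12+\lambda$ and complexity $O(n^2\log^3 n)$ for fixed $\lambda\in(0,1]$. Their choice of superpixel gives $(1+o(1))\,n^2\log_2^3n/(36\lambda^2)$ summations. Our finer grid is a vertical version of Brady's device, applied only to selected slopes and levels. Error $\frac12$ is achieved by the algorithm ASD2 [10] with $O(n^{8/3})$ summations.

Fourier methods can also accumulate along lines in $O(n^2\log n)$ operations, as in the work of D. Bailey and P. Swarztrauber [11]. Such methods produce interpolated sums rather than sums over pixel patterns. Our last algorithm applies L. Bluestein's identity $2tx=(t+x)^2-t^2-x^2$ [12] to the pixel coordinates and rounds its three terms separately, which yields pixel patterns.

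## 3. Algorithm description

Let $n\ge2$, $q=\lceil\log_2n\rceil$ and $\mathbb Z_n=\{0,\dots,n-1\}$. We write $[v]=\lfloor v+\frac12\rfloor$ and $\|v\|=|v-[v]|$. The binary digits of a column index are defined by $x=\sum_{j<q}x_j2^j$.

As in [3], the ideal lines are $l_{t,s}(x)=s+tx/(n-1)$ for $t,s\in\mathbb Z_n$, and the image $I$ is extended periodically in the vertical direction. An algorithm with patterns $p_{t,s}:\mathbb Z_n\to\mathbb Z$ returns
$$J(t,s)=\sum_{x\in\mathbb Z_n}I(x,p_{t,s}(x)).$$
Its error is $E=\max_{t,s,x}|p_{t,s}(x)-l_{t,s}(x)|$. We call a pattern *connected* if $p(x+1)-p(x)\in\{0,1\}$ for all $x$. Following [3, 5], we count only operations on pixel values.

**The template.** Our two summation algorithms are instances of a template FHT2G (Fast HT on Grids). Its parameters do not depend on the pixel values. They are:

- a number of rows $h\in\mathbb N$, which defines the *row step* $b=n/h$;
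- real *phases* $\theta_0,\dots,\theta_{q-1}$;
- for each $t$, a *plan* $\pi(t)=\langle(r_j,d_j)\rangle_{j<q}$, with integers $0\le r_0\le\dots\le r_{q-1}$ and shifts $d_j\in2^{-r_j}\mathbb Z$;
- for each $(t,s)$, an offset $y(t,s)\in2^{-r_{q-1}}\mathbb Z$.

A *block of level $k$* is a nonempty set $[i2^k,(i+1)2^k)\cap\mathbb Z_n$ with $i\in\mathbb Z$. For $k\ge1$, its halves are its parts with $x_{k-1}=0$ and $x_{k-1}=1$. Every stored vector is read as an $h$-periodic step function of $y$, the argument being rounded down to the grid of that vector.

**Algorithm 1: FHT2G.** Input: image $I$ and the parameters above. Output: Hough image $J$.

1. For $x\in\mathbb Z_n$ and $y\in\mathbb Z_h$, set $V(\{x\},\langle\rangle,y)\leftarrow I\big(x,[b(y+\sum_jx_j\theta_j)]\big)$.
2. For $k=1,\dots,q$, process each block $B$ of level $k$ and each distinct prefix $\sigma$ of length $k$ among the plans. Let $B_0,B_1$ be the halves of $B$, and let $\sigma$ consist of $\sigma'$ followed by $(r,d)$. For all $y\in2^{-r}\mathbb Z\cap[0,h)$, set
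$$V(B,\sigma,y)\leftarrow V(B_0,\sigma',y)+V(B_1,\sigma',y+d).$$
If $B_1$ is empty, copy the first term.
3. Set $J(t,s)\leftarrow V(\mathbb Z_n,\pi(t),y(t,s))$.

The grids are nested, and each shift lies on the grid of its level. Hence the successive roundings amount to a single floor, and induction on $k$ gives the patterns
$$p_{t,s}(x)=\Big[b\Big(\Big\lfloor y(t,s)+\sum_jx_jd_j\Big\rfloor+\sum_jx_j\theta_j\Big)\Big].\tag{1}$$
We denote the slope in grid units and the *residuals* by
$$u_t=\frac{t}{(n-1)b},\qquad \beta_j=d_j+\theta_j-2^ju_t .$$
The Brady–Yong algorithm is the instance $n=2^q$, $b=1$, $\theta_j=r_j=0$, $d_j=[2^ju_t]$, $y(t,s)=s$.

**The plans.** We take all phases equal to a single $\theta\in\{0,\frac12\}$ and put
$$R_k(u)=\sum_{j<k}\|2^ju-\theta\|.$$
For $k\ge1$, a *cell of level $k$* is an interval $[iw,(i+1)w)$ with $i\in\mathbb Z$ and $w=(1+2\theta)2^{-k}$. The cells are nested. The integers $[2^ju-\theta]$ with $j<k$ are constant on each cell of level $k$. Such a cell is *admissible* if
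$$R_k(u)\le \frac k6+\frac q{12}\quad\text{throughout the cell}.\tag{2}$$
Since $R_k$ is continuous and is convex on the cell, it suffices to test the two endpoints.

**Algorithm 2: FHT2G_Plan.** Input: a real slope $u$ and $\theta\in\{0,\frac12\}$. Output: a plan.

1. Let $\kappa(u)$ be the largest $\kappa\in\{0,\dots,q\}$ such that the cells of levels $1,\dots,\kappa$ containing $u$ are all admissible.
2. For $0\le j<\kappa(u)$, set $r_j\leftarrow0$ and $d_j\leftarrow[2^ju-\theta]$.
3. For $\kappa(u)\le j<q$, set $r_j\leftarrow1$ and $d_j\leftarrow\frac12[2^{j+1}u]-\theta$.

We let $\pi(t)$ be the plan of $u_t$. With $r=r_{q-1}$, the offset $y(t,s)$ is a multiple of $2^{-r}$ nearest to
$$\frac sb-\frac12\sum_j\beta_j+\frac r4.\tag{3}$$
The algorithm **FHT2GC** (Connected) uses $\theta=0$ and $b=1$. The algorithm **FHT2GS** (Staggered) uses $\theta=\frac12$ and any $b=n/h$.

**An algorithm with multiplications.** The algorithm FHT2P (Parabola) lies outside the template. It has a parameter $m\in\mathbb N$ and uses the integers $a(v)=[mv^2/(2n-2)]$.

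**Algorithm 3: FHT2P.** Input: image $I$ and $m$. Output: Hough image $J$.

1. Set $F(x,y)\leftarrow I(x,[(y-a(x))/m])$. This array has period $mn$ in $y$.
2. Compute $G(t,y)=\sum_xF(x,y+a(t+x))$ for all $t\in\mathbb Z_n$ and $y\in\mathbb Z_{mn}$ by fast convolution.
3. Set $J(t,s)\leftarrow G(t,(ms-a(t))\bmod mn)$.

## 4. Theoretical analysis of complexity and accuracy

We begin with the worst-case and the typical size of a sum of residuals. Part (a) below is a standard estimate, and it is the source of the constant $\frac16$ for dyadic patterns.

**Lemma.** (a) For every real $v$ and every integer $m\ge0$,
$$\sum_{j<m}\|2^jv\|\le\frac m3+\frac16.$$

(b) For real $\varphi_0,\dots,\varphi_{q-1}$, define the $1$-periodic function
$$Y(u)=\max_{0\le k\le k'\le q}\Big|\sum_{k\le j<k'}\Big(\|2^ju-\varphi_j\|-\frac14\Big)\Big|.$$
Then $\int_0^1Y(u)\,du\le\sqrt{q/3}$.

*Proof.* (a) Let $m\ge1$ and $z_j=\|2^jv\|$. Since $z_{j+1}=\min(2z_j,1-2z_j)$, we have $2z_j+z_{j+1}\le1$. Summing over $0\le j\le m-2$ gives
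$$3\sum_{j<m}z_j\le m-1+z_0+2z_{m-1}\le m+\tfrac12.$$

(b) Let $u$ be uniform on $[0,1)$ and put $D_j=\|2^ju-\varphi_j\|-\frac14$. The variable $D_j$ is a function of $2^ju\bmod1$. Its conditional mean given $2^{j+1}u\bmod1$ is zero, because $\|v\|+\|v+\frac12\|=\frac12$. Hence $M_k=\sum_{k\le j<q}D_j$ is a martingale as $k$ decreases from $q$ to $0$.

Each $D_j$ is uniform on $[-\frac14,\frac14]$, so $\mathbf EM_0^2=q/48$. Doob's inequality [13] gives $\mathbf E\max_kM_k^2\le4\,\mathbf EM_0^2$. Since $Y\le2\max_k|M_k|$, we obtain $\mathbf EY\le4\sqrt{q/48}=\sqrt{q/3}$. $\square$

**Theorem 1.** For all $n\ge2$, $b=n/h$ and $\theta\in\{0,\frac12\}$, the number $f$ of summations performed by Algorithm 1 with the plans of Algorithm 2 satisfies
$$f\le\frac{n^2}{b^2}\left(\frac{q}{1+2\theta}+(1+b)\big(28\sqrt q+110\big)\right).\tag{4}$$

*Proof.* We first show that few levels use the fine grid on average. The function $R_k$ is $2^k$-Lipschitz, and a cell of level $k$ has length at most $2^{1-k}$. So $R_k$ varies by at most $2$ on the cell.

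Suppose that $\kappa(u)<q$, and put $k=\kappa(u)+1$. The cell of level $k$ containing $u$ violates (2), so $R_k(u)>\frac k6+\frac q{12}-2$. With $\varphi_j=\theta$ in the Lemma,
$$Y(u)\ge R_k(u)-\frac k4>\frac{q-k}{12}-2.$$
Therefore $q-\kappa(u)\le12Y(u)+25$. This also holds when $\kappa(u)=q$.

The function $\kappa$ is $1$-periodic. Let $\mu_k$ be the measure of $\{u\in[0,1):\kappa(u)<k\}$. By part (b) of the Lemma,
$$\sum_{k=1}^q\mu_k=\int_0^1(q-\kappa(u))\,du\le7\sqrt q+25.\tag{5}$$

Let $N_k$ be the number of blocks of level $k$ with two nonempty halves. Then
$$2^kN_k\le n+2^{k-1},\qquad\sum_{k=1}^qN_k=n-1,\qquad\sum_{k=1}^q2^{k-1}<2n.\tag{6}$$
All slopes $u_t$ lie in $[0,1/b]$. We split the prefixes of length $k$ into two groups.

If $\kappa(u)\ge k$, the prefix is determined by the cell of level $k$ containing $u$. There are at most $2^k/((1+2\theta)b)+1$ such prefixes, and each costs $h$ summations per block. By (6), their total cost is at most
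$$h\sum_kN_k\Big(\frac{2^k}{(1+2\theta)b}+1\Big)\le\frac{n^2}{b^2}\Big(\frac{q+2}{1+2\theta}+b\Big).$$

Now let $\kappa(u)<k$. The integer $\lfloor2^{k+1}u\rfloor$ determines the cells of $u$ up to level $k$, and hence $\min(\kappa(u),k)$. It also determines $[2^{j+1}u]$ for all $j<k$, and so it determines the prefix. The interval $[0,1/b]$ is covered by at most $1/b+1$ periods of $\kappa$. Thus there are at most $(1/b+1)2^{k+1}\mu_k$ such prefixes, and each costs $2h$ summations per block. By (5) and (6), their total cost is at most
$$4h\,\frac{1+b}b\sum_k2^kN_k\mu_k\le\frac{n^2}{b^2}\,4(1+b)(7\sqrt q+27).$$
Adding the two costs gives (4). $\square$

For bounded $b$, the second term in the parentheses of (4) is of lower order than the first. The next theorem shows that this small extra cost is enough to bound the error of every line.

**Theorem 2.** For all $n\ge2$, the errors $E_{GC}$ of FHT2GC and $E_{GS}$ of FHT2GS satisfy
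$$E_{GC}\le\frac{\lceil\log_2n\rceil}8+\frac{13}{24},\qquad E_{GS}\le b\left(\frac{\lceil\log_2n\rceil}8+\frac{13}{24}\right)+\frac12.\tag{7}$$
All patterns of FHT2GC are connected.

*Proof.* Fix $t$ and $s$, and write $u=u_t$, $\kappa=\kappa(u)$, $r=r_{q-1}$ and $y=y(t,s)$. The residuals satisfy $|\beta_j|=\|2^ju-\theta\|$ for $j<\kappa$, and $|\beta_j|=\frac12\|2^{j+1}u\|$ for $j\ge\kappa$. By (2) and part (a) of the Lemma,
$$\sum_j|\beta_j|\le\Big(\frac\kappa6+\frac q{12}\Big)+\Big(\frac{q-\kappa}6+\frac1{12}\Big)=\frac q4+\frac1{12}.\tag{8}$$

Let $z(x)$ be the expression multiplied by $b$ in (1), and let $e(x)$ be the fractional part of $y+\sum_jx_jd_j$. If $r=0$, then $e(x)=0$. If $r=1$, then $e(x)\in\{0,\frac12\}$. We have
$$z(x)-\frac{l_{t,s}(x)}b=\Big(y-\frac sb+\frac12\sum_j\beta_j-\frac r4\Big)+\Big(\frac r4-e(x)\Big)+\sum_j\Big(x_j-\frac12\Big)\beta_j.$$
By (3), the first term has absolute value at most $2^{-r-1}$. The second has absolute value $r/4$. These two bounds add up to $\frac12$ for both values of $r$. By (8), the third term has absolute value at most $\frac q8+\frac1{24}$. Hence
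$$|bz(x)-l_{t,s}(x)|\le b\Big(\frac q8+\frac{13}{24}\Big).$$
The outer rounding in (1) adds at most $\frac12$. For FHT2GC it adds nothing, since $bz(x)$ is an integer. This proves (7).

It remains to prove connectedness when $b=1$ and $\theta=0$. Suppose that the binary expansion of $x<n-1$ ends in exactly $k$ ones. Passing from $x$ to $x+1$ changes $\sum_jx_jd_j$ by $\Delta_k=d_k-\sum_{j<k}d_j$. By (1), it suffices to show that $0\le\Delta_k\le1$.

For $u=1$ we have $d_j=2^j$ and $\Delta_k=1$. For $u<1$, let $\varepsilon_i=\lfloor2^iu\rfloor-2\lfloor2^{i-1}u\rfloor\in\{0,1\}$. The identity $[v]=\lfloor2v\rfloor-\lfloor v\rfloor$ makes the sums telescope:
$$\sum_{j<k}d_j=\begin{cases}\lfloor2^ku\rfloor,&k<\kappa,\\ \lfloor2^\kappa u\rfloor+\frac12\big(\lfloor2^{k+1}u\rfloor-\lfloor2^{\kappa+1}u\rfloor\big),&k\ge\kappa.\end{cases}$$
Thus $\Delta_k=\varepsilon_{k+1}$ for $k<\kappa$, and $\Delta_k=\frac12(\varepsilon_{k+2}+\varepsilon_{\kappa+1})$ for $k\ge\kappa$. Both lie in $[0,1]$. $\square$

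**Corollary.** The following statements hold as $n\to\infty$ through all integers.

1. FHT2GC has error below $\frac18\log_2n+\frac23$ and uses at most $(1+o(1))\,n^2\log_2n$ summations.
2. FHT2GS with $b=1$ has error below $\frac18\log_2n+\frac76$ and uses at most $(\frac12+o(1))\,n^2\log_2n$ summations.
3. For fixed $c>0$ and a suitable $h$, FHT2GS uses at most $c\,n^2\log_2n$ summations and has error at most $\frac{\log_2n}{8\sqrt{2c}}+O(\sqrt{\log n})$.
4. For any target error $E>\frac12$ with $E=O(\log n)$ and a suitable $h$, FHT2GS has error at most $E$, and its number of summations is at most
$$(1+o(1))\,\frac{n^2\log_2^3n}{128\,(E-\frac12)^2}.$$

*Proof.* Statements 1 and 2 follow from (4), (7) and $q<\log_2n+1$. For bounded $b$ and $\theta=\frac12$, the bound (4) reads $f\le h^2(q/2+O(\sqrt q))$. For statement 3, take $h=\lfloor n\sqrt{2c}\,(1-C/\sqrt q)\rfloor$ with a sufficiently large constant $C=C(c)$. For statement 4, take $h=\lceil n(\frac q8+\frac{13}{24})/(E-\frac12)\rceil$. In both cases $b$ is bounded, and (4) and (7) give the claims. $\square$

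Next we show that, for bounded $b$, no other choice of phases, shifts or grid refinements improves the leading constant in statement 3.

**Theorem 3.** Let $n=2^q$. Every instance of Algorithm 1 that has row step $b$, performs $f$ summations and has error $E$ satisfies
$$f\cdot\big(E+(1+b)^2\sqrt q\big)^2\ge\frac{n^2q^3}{128}.$$

*Proof.* By (1), the difference $p_{t,s}(x)-l_{t,s}(x)$ equals $b\sum_jx_j\beta_j$ plus a term whose values, as $x$ varies, lie in an interval of length $b+1$. All digit strings occur, so the oscillation of $\sum_jx_j\beta_j$ is $\sum_j|\beta_j|$. Hence $b\sum_j|\beta_j|\le2E+b+1$.

Let $u$ be uniform on $[0,1/b]$. Give it the plan of the nearest $u_t$, and put $\beta_j(u)=d_j+\theta_j-2^ju$. Since $\sum_j2^j|u-u_t|\le1/(2b)$,
$$\sum_j|\beta_j(u)|\le A_0:=\frac{2E+b+3/2}{b}.\tag{9}$$

Let $w_j(u)$ be $2^j$ times the Lebesgue measure of the set of slopes in $[0,1/b]$ that share with $u$ the prefix of length $j+1$. There are $n/2^{j+1}$ blocks of level $j+1$, and such a prefix costs $2^{r_j}h$ summations per block. Therefore
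$$f=\frac{n^2}{2b^2}\sum_j\mathbf E\,\frac{2^{r_j}}{w_j}.\tag{10}$$

On a set of measure $\nu$ where $d_j$ is constant, the mean of $|\beta_j(u)|$ is at least $2^j\nu/4$. So (9) gives
$$\sum_j\mathbf Ew_j\le4A_0.\tag{11}$$

For fixed $u$ and $r$, the indices $j$ with $r_j=r$ form an interval. For these indices,
$$|\beta_j(u)|\ge2^{-r}\|2^j(2^ru)-2^r\theta_j\|.$$
Let $Y_r$ be the function of the Lemma with $\varphi_j=2^r\theta_j$. It follows that
$$\frac14\sum_j2^{-r_j}\le\sum_j|\beta_j(u)|+\sum_{r\ge0}2^{-r}Y_r(2^ru).$$
The mean of a nonnegative $1$-periodic function over $[0,1/b]$ is at most $1+b$ times its mean over a period. Hence the Lemma and (9) give
$$\sum_j\mathbf E\,2^{-r_j}\le4A,\qquad A:=A_0+2(1+b)\sqrt{q/3}.\tag{12}$$

The product of $w_j$, $2^{-r_j}$ and $2^{r_j}/w_j$ is $1$. Hölder's inequality and (10)–(12) therefore yield
$$q^3\le\Big(\sum_j\mathbf Ew_j\Big)\Big(\sum_j\mathbf E\,2^{-r_j}\Big)\Big(\sum_j\mathbf E\frac{2^{r_j}}{w_j}\Big)\le\frac{32\,(bA)^2f}{n^2}.$$
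Finally, $bA/2=E+\frac b2+\frac34+b(1+b)\sqrt{q/3}\le E+(1+b)^2\sqrt q$. $\square$

The results so far use only addition of pixel values. If subtraction and multiplication by constants are also allowed, linearithmic complexity is compatible with bounded error.

**Theorem 4.** Let $n\ge2$, $1/n\le\lambda\le1$ and $m=\lceil3/(2\lambda)\rceil$. In exact complex arithmetic, FHT2P computes the sums along patterns with error at most $\frac12+\lambda$ in $O(\lambda^{-1}n^2\log n)$ operations.

*Proof.* Substituting steps 1 and 2 of Algorithm 3 into step 3 shows that the patterns are
$$p_{t,s}(x)=s+\Big[\frac{a(t+x)-a(t)-a(x)}m\Big].$$
Each value of $a$ carries a rounding error of at most $\frac12$. By Bluestein's identity, the numerator differs from $mtx/(n-1)$ by at most $\frac32$. The error is therefore at most $\frac12+\frac3{2m}\le\frac12+\lambda$.

The value $G(t,y)$ is the coefficient of $X^{n-1+t}Z^y$ in
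$$\Big(\sum_{x\in\mathbb Z_n}\sum_{y'\in\mathbb Z_{mn}}F(x,y')X^{n-1-x}Z^{y'}\Big)\Big(\sum_{v=0}^{2n-2}X^vZ^{-a(v)}\Big)\pmod{Z^{mn}-1}.$$
This is a convolution of two arrays of size $O(n)\times O(mn)$. After padding to powers of two, the fast Fourier transform computes it in $O(mn^2\log(mn))=O(\lambda^{-1}n^2\log n)$ operations. $\square$

## 5. Comparison and discussion

The table gives the leading terms of the bounds for the summation algorithms. Here $L=\log_2n$, and $\lambda\in(0,1]$ is fixed.

| Algorithm | Summations | Error |
|---|---|---|
| Brady–Yong, FHT2DT [2, 3, 4] | $n^2L$ | $L/6\approx0.167L$ |
| FHT2GC | $n^2L$ | $L/8$ |
| FHT2GS, $b\to1/\sqrt2$ | $n^2L$ | $L/(8\sqrt2)\approx0.088L$ |
| FHT2GS, $b=1$ | $n^2L/2$ | $L/8$ |
| FHT2GS, $b\to4/3$ | $9n^2L/32$ | $L/6$ |
| FHT2SP [5] | $n^2L^3/(36\lambda^2)$ | $\frac12+\lambda$ |
| FHT2GS, $b\sim8\lambda/L$ | $n^2L^3/(128\lambda^2)$ | $\frac12+\lambda$ |

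Enlarging superpixels exchanges speed for accuracy while the quantity $f\cdot(E-\frac12)^2/(n^2L^3)$, computed from these bounds, stays at $\frac1{36}$. FHT2GC lowers it to $\frac1{64}$, and FHT2GS lowers it to $\frac1{128}$. The rows with $b=1$ and $b\to4/3$ lie below Khanipov's lower bound for dyadic patterns [8], so no rearrangement of summations along those patterns could reach them. With multiplications, FHT2P attains the accuracy of FHT2SP and saves a factor of order $\log^2n$ in operations.

The results have three limitations. First, the gain in the operation count is asymptotic. The error bound of FHT2GC is smaller than the bound $\frac16\log_2n+\frac7{12}$ of [4] for every $n\ge4$, but the lower-order term in (4) is large. We have run no experiments and claim no speed-up at practical image sizes. Second, the patterns need not pass exactly through the endpoints of their ideal lines, and connectedness is guaranteed only for FHT2GC. Third, Theorem 3 applies only to instances of Algorithm 1.

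## 6. Conclusion

The leading constants of the Brady–Yong algorithm and of FHT2DT can be improved for square images of arbitrary size using summations alone. At the same asymptotic cost, the error coefficient falls from $\frac16$ to $\frac18$ with connected patterns, and to $\frac1{8\sqrt2}$ without that requirement. The latter value is optimal within the FHT2G template for bounded row step. Alternatively, the accuracy of FHT2DT or FHT2SP can be kept with asymptotically $\frac9{32}$ of the summations. In exact complex arithmetic, bounded error costs $O(n^2\log n)$ operations.
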